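# Necessary and sufficient conditions for a Bayesian 'sandwich'

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Rice (2022) obtained a sandwich variance estimate as the Bayes rule for a balanced loss, and proved it consistent in smooth, identified models. We replace their sufficient conditions by an exact criterion. A derivative-free balanced loss has the infinitesimal jackknife, or a clipped version of it, as its Bayes rule. We assume only that replicate posteriors overlap, that no observation dominates, and that posterior second moments are controlled. The rule is then consistent if and only if the posterior mean is asymptotically linear, and if and only if any method at all can estimate its sampling distribution locally uniformly. No smoothness, identifiability or posterior normality is needed. Under a further moment condition, one posterior summary detects failure, and a reweighting interval covers the median of the sampling distribution whether or not the sandwich is consistent.

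## 1 Introduction

An analyst who reports a posterior mean may also wish to say how much it would change if the study were repeated. When the working model is wrong, the posterior variance does not answer this question. In regular problems a sandwich variance does.

Many Bayesian analyses are not regular. Likelihoods have kinks, constraints bind, and parameters lose identification when an effect is absent. In such problems the posterior need not be close to normal, and the usual justification of the sandwich is unavailable.

### 1.1 Literature review: robust Bayesian variances in regular and non-regular models

The sandwich goes back to Huber (1967), and Kleijn and van der Vaart (2012) showed that it is the limiting variance of posterior means in regular misspecified models. Bayesian versions include those of Szpiro, Rice and Lumley (2010) and Müller (2013). Li and Rice (2022) derived one as a Bayes rule, and their Theorem 3.2 gives its consistency. It uses an observed information matrix and an interior minimal Kullback–Leibler point with nonsingular curvature.

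Following Efron (2015), Giordano and Broderick (2023) introduced the Bayesian infinitesimal jackknife, which uses posterior covariances in place of derivatives. Their consistency theorem assumes four derivatives and a unique, nondegenerate optimum. Iba (2023) studied its principal components and second-order terms in regular models. Tanaka (2026) proved consistency under a local linearization of the loss, and verified this for non-smooth convex losses. He notes that non-quadratic risks and non-Gaussian limiting posteriors are not covered. All of these consistency results give sufficient conditions only.

Non-Gaussian posterior limits are known for boundary problems (Bochkina and Green, 2014), singular analytic models (Watanabe, 2009) and weak identification (Andrews and Mikusheva, 2022). Each derivation uses the structure of its own class of models. On the frequentist side, Mammen (1992) showed that the bootstrap works for linear statistics exactly when they are asymptotically normal. Beran (1997) tied bootstrap consistency in locally asymptotically normal models to local equivariance. These are the closest precedents for the form of our main theorem.

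### 1.2 Manuscript outline

Section 2 fixes notation. Section 3 gives the loss, the exact criterion (Theorem 3.2), a diagnostic (Theorem 3.3) and an interval that remains valid when the criterion fails (Theorem 3.4). The unclipped variance formula is Giordano and Broderick's; our contribution is these three theorems. Section 4 recovers the conclusion of Li and Rice under weaker hypotheses and treats non-regular examples. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Inference loss functions

Let $Z_1,\dots,Z_n$ be independent with law $P_0$. The sample space and the parameter space $\Theta$ are standard Borel. The working log-likelihood $l(\theta,z)\in[-\infty,\infty)$ is jointly measurable, and $l_i(\theta)=l(\theta,Z_i)$. For a $\sigma$-finite prior $\pi$, the posterior
$$\Pi_n(d\theta)\propto \exp\Big\{\sum_i l_i(\theta)\Big\}\pi(d\theta)$$
is assumed proper. We write $\vartheta,\vartheta'$ for independent draws from it.

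The quantity of interest is $g(\theta)\in\mathbb R^q$, already centered and scaled, and $\hat d=E_{\Pi_n}g(\vartheta)$. In a regular problem, $g(\theta)=\sqrt n(\theta-\theta^*)$. The dimension $q$ is fixed, but $P_0$, $\Theta$, $l$, $\pi$ and $g$ may all depend on $n$.

The symbols $O_P$ and $o_P$ refer to the joint law of the data and any posterior draws. Quantities may be infinite or undefined on events of vanishing probability. We write $\Rightarrow$ for convergence in law, $E_0$ for expectation under $P_0$, and $\mathbb G_nf=n^{-1/2}\sum_i\{f(Z_i)-E_0f\}$. A variable $A\ge0$ is *posterior uniformly integrable* (UI) if, for every $\epsilon>0$,
$$\lim_{M\to\infty}\limsup_n P\{E_{\Pi_n}(A;A>M)>\epsilon\}=0 .$$

Li and Rice start from the inference loss
$$L_I(\theta,d,V)=\log|V|+\{g(\theta)-d\}^TV^{-1}\{g(\theta)-d\}.$$
By their Proposition 2.1, its Bayes rule is $d=\hat d$ and $V=\hat V:=\mathrm{Var}_{\Pi_n}g(\vartheta)$, when $\hat V$ is finite and nonsingular. They then add a lack-of-fit term built from the scores $\dot l_i$ and the average observed information $I_n$. The resulting variance rule is
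$$\hat V\,E_{\Pi_n}\Big\{\frac1n\sum_i\dot l_i(\vartheta)\dot l_i(\vartheta)^TI_n(\vartheta)^{-1}\Big\}.\tag{1}$$
Section 4.1 shows that a single kink can make (1) inconsistent, so a general theory needs a different balancing term.

## 3 Balanced inference loss functions without regularity

Fix $\kappa\in(0,\infty]$. Let $s_i(\theta)$ be $l_i(\theta)$ minus its smallest posterior median, clipped to $[-\kappa,\kappa]$. Let $\mathbf s(\theta)\in\mathbb R^n$ be the vector with entries $s_i(\theta)-n^{-1}\sum_js_j(\theta)$, minus its posterior mean. Clipping serves only to avoid assumptions on the far tails of the likelihood.

Consider the loss
$$L_{BI}=\underbrace{L_I(\theta,d,V)}_{\text{estimation}}+\underbrace{\|\mathbf s(\theta)-a-R\,\Sigma^{1/2}V^{-1}g(\theta)\|^2}_{\text{fit to the individual log-likelihoods}}.\tag{2}$$
The additional decisions are $a\in\mathbb R^n$, an $n\times q$ matrix $R$ with orthonormal columns, and a positive semidefinite $\Sigma$.

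**Proposition 3.1.** *Suppose $n\ge q$, $g$ and $\mathbf s$ have finite posterior second moments, and $\hat V$ is nonsingular. Bayes rules for (2) exist, and all have $d=\hat d$, $V=\hat V$ and $\Sigma=\hat\Sigma$, where*
$$\hat\Sigma=\Psi^T\Psi,\qquad \Psi=E_{\Pi_n}\big[\mathbf s(\vartheta)\{g(\vartheta)-\hat d\}^T\big].\tag{3}$$

This is a sandwich whose bread is $\hat V$ and whose scores are the posterior regression slopes $\Psi\hat V^{-1}$. For $\kappa=\infty$ it is the Bayesian infinitesimal jackknife. We take (3) as the definition of $\hat\Sigma$ even when $\hat V$ is singular.

Let $\Pi_n'$ be the posterior from an independent replicate of the data. Our standing conditions are as follows.

* **A1 (overlap).** $\log (d\Pi_n/d\Pi_n')(\vartheta)=O_P(1)$.
* **A2 (no dominant observation).** $\max_i|l_i(\vartheta)-l_i(\vartheta')|=o_P(1)$.
* **A3 (second moments).** $E_{\Pi_n}\|\mathbf s\|^2=O_P(1)$, and $|g|^2$ is UI.

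The quantity $E_{\Pi_n}\|\mathbf s\|^2$ is at most $\sum_i\mathrm{Var}_{\Pi_n}l_i$, the effective number of parameters used in WAIC (Watanabe, 2009). None of the conditions refers to a topology or a dimension for $\Theta$. Section B gives primitive sufficient conditions.

Some conclusions use one of two further conditions.

* **M (exponential moments).** $E_{\Pi_n}e^{c\|\mathbf s\|}=O_P(1)$ for every $c>0$.
* **F (finite rank).** For some fixed $k$, $\mathbf s(\vartheta)-\mathbf s(\vartheta')$ is within $o_P(1)$ of a subspace of $\mathbb R^n$ that has dimension at most $k$ and depends only on the data.

We call $\hat d$ *asymptotically linear* if $\hat d=c+\mathbb G_n\psi_n+o_P(1)$. Here $c$ is constant, and the $\psi_n$ have mean zero and bounded variances and satisfy Lindeberg's condition.

A *local alternative* replaces $dP_0$ by $(1+n^{-1/2}v_n)dP_0$, where $E_0v_n=0$, $E_0v_n^2=O(1)$ and $\|v_n\|_\infty=o(\sqrt n)$. This includes $P_0$ itself. Since location is irrelevant to variability, we compare laws by $D(Q,Q')$, the infimum of the bounded Lipschitz distance between $Q$ and translates of $Q'$. Finally, define
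$$\hat\Gamma=\sum_{i,j}\big|E_{\Pi_n}\{(g-\hat d)\,\mathbf s_i\mathbf s_j\}\big|^2 .$$

Condition A3 makes $\hat d$ tight, so the convergence assumed below always holds along subsequences.

**Theorem 3.2.** *Assume A1–A3 and $\hat d\Rightarrow T$. The following are equivalent.*

*(a) $T$ has finite variance, and $\hat\Sigma\to\mathrm{Var}(T)$ in probability.*

*(b) $\hat d$ is asymptotically linear.*

*(c) There is a data-dependent distribution $\hat Q$ such that, under every local alternative, $D\{\hat Q,\mathcal L(\hat d)\}\to0$ in probability. Here $\mathcal L(\hat d)$ is the law of $\hat d$ under that alternative.*

*When they hold, $T$ is normal and $\hat Q=N(0,\hat\Sigma)$ satisfies (c). Under M they are also equivalent to:*

*(d) $\hat\Gamma\to0$ in probability.*

*Under F they are also equivalent to each of:*

*(e) There is a statistic $\tilde\Sigma$ such that, whenever $\hat d$ converges in law along a subsequence under a local alternative, the limit has finite variance and $\tilde\Sigma$ converges to that variance in probability.*

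*(f) $\hat\Sigma$ converges in probability to some constant.*

The implication from (b) to (a) says that an influence-function expansion of the point estimate is all that needs checking. The implications from (c) and (e) are optimality statements. If $\hat\Sigma$ fails, then no bootstrap, subsampling scheme or corrected sandwich estimates the sampling distribution locally uniformly. Under F, none estimates even its variance.

The next result describes failure and shows that it can be detected from one posterior.

**Theorem 3.3.** *Assume A1–A3.*

*(i) If $(\hat d,\hat\Sigma)\Rightarrow(T,S)$, then $\mathrm{Var}(a^TT)\le E(a^TSa)$ for all $a\in\mathbb R^q$. The two sides are finite and equal for all $a$ exactly when (a)–(c) hold.*

*(ii) Under M, for every $\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_n P\big[\hat\Gamma\le\delta,\ D\{N(0,\hat\Sigma),\mathcal L(\hat d)\}>\epsilon\big]=0 .$$

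Thus a small observed $\hat\Gamma$ certifies both normality and the variance estimate. Third posterior cumulants appear as second-order sensitivities in Giordano and Broderick (2023) and Iba (2023), and Chatterjee (2009) bounds non-normality by *expected* norms of second derivatives. In part (ii), their value at the one observed dataset is enough.

For intervals, take $q=1$ and $z=z_{1-\alpha/2}$, and put
$$\hat d(h)=\frac{E_{\Pi_n}(g\,e^{h^T\mathbf s})}{E_{\Pi_n}(e^{h^T\mathbf s})},\qquad L_n=\min_{\|h\|\le z}\hat d(h),\qquad U_n=\max_{\|h\|\le z}\hat d(h).$$
For $\kappa=\infty$, $\hat d(h)$ is the posterior mean when observation $i$ receives weight $1+h_i-\bar h$.

**Theorem 3.4.** *Assume A1–A3 and M, and let $\hat d\Rightarrow T$ with $T$ nondegenerate. If $\mathrm{med}_n$ is a median of $\mathcal L(\hat d)$, then*
$$\liminf_nP(L_n\le\mathrm{med}_n\le U_n)\ge1-\alpha .$$
*If (a)–(c) hold, then the endpoints equal $\hat d\mp z\hat\Sigma^{1/2}+o_P(1)$.*

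The interval is therefore valid without asymptotic normality, and it loses nothing to first order when the sandwich is consistent. Optimizing over weights is the idea behind Euclidean and generalized empirical likelihood (Owen, 2001; Duchi, Glynn and Namkoong, 2021), whose usual calibration rests on linearization. Here the calibration comes from Gaussian isoperimetry.

## 4 Examples

### 4.1 Regular models without second derivatives

Fix a model with $\Theta\subset\mathbb R^p$ open, and let $g=\sqrt n(\theta-\theta^*)$.

**Corollary 4.1.** *Suppose that:*

1. *$l(\cdot,Z)$ is differentiable in probability at $\theta^*$ with derivative $\dot l$, and is Lipschitz near $\theta^*$ with a square-integrable constant;*
2. *$E_0\{l(\theta^*,Z)-l(\theta^*+t,Z)\}=t^THt/2+o(|t|^2)$ with $H$ positive definite;*
3. *the prior is proper, with a continuous positive density near $\theta^*$;*
4. *$|g|^2$ is UI.*

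*Then $\hat\Sigma\to H^{-1}\mathrm{Var}_0(\dot l)H^{-1}$ in probability, for every $\kappa<\infty$. If the Lipschitz bound is global, $\kappa=\infty$ is also allowed.*

This is the conclusion of Li and Rice's Theorem 3.2. Conditions 1–3 are among theirs. Given the Bernstein–von Mises theorem, condition 4 is equivalent to $\hat V\to H^{-1}$, which their proof uses. Their second derivatives, and their continuity and integrability conditions on the integrand of (1), are not needed. Convexity is not needed either.

The change of loss matters. Take $l(\theta,z)=-(z-\theta)^2/2-|z-\theta|$ up to a constant, with standard normal data and prior. Then $H=1+\sqrt{2/\pi}$, and the limiting variance is $2/H\approx1.11$. Rule (3) converges to this value, while rule (1) converges to $2$.

### 4.2 Generalized linear models with binding constraints

Consider linear, logistic or Poisson regression with canonical link, known dispersion, bounded covariates and $E_0Y^2<\infty$. Let $\beta^*$ solve the population score equation, with $H$ and $\mathrm{Var}_0(\dot l)$ positive definite. Let $\mathcal C$ be a closed convex cone with nonempty interior. The prior is uniform on the intersection of $\beta^*+\mathcal C$ with a closed ball containing $\beta^*$ in its interior.

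For $g=\sqrt n\,a^T(\beta-\beta^*)$, conditions A1–A3, M and F hold, and
$$\text{(a)–(f) hold}\iff H^{-1}a\in\mathcal C\cap(-\mathcal C).\tag{4}$$
With one binding constraint $\beta_1\ge0$, the sandwich for $\beta_j$ is thus consistent exactly when $(H^{-1})_{1j}=0$. Otherwise no variance estimate is locally uniformly consistent.

### 4.3 Threshold regression when the threshold is not identified

Let $A=\pm1$ be a balanced randomized treatment, independent of $X\sim U(0,1)$. The working model is
$$Y\sim N(\beta A+\gamma1\{X>\tau\},1).$$
In truth $Y=\beta^*A+\varepsilon$, where $E_0(\varepsilon\mid X)=0$, $E_0(A\varepsilon)=0$, $E_0(\varepsilon^2\mid X)>0$ and $E_0\varepsilon^2<\infty$. The prior is uniform, with $\tau\in[0,1/2]$ and $(\beta,\gamma)$ in a compact rectangle whose interior contains $(\beta^*,0)$.

The likelihood is discontinuous, the minimal Kullback–Leibler point is not unique, and the posterior is not asymptotically normal. Nevertheless A1–A3 and M hold for both of the following choices of $g$.

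* For $g=\sqrt n(\beta-\beta^*)$, the sandwich is consistent and $\hat\Sigma\to E_0\varepsilon^2$.
* For $g=\tau$, statements (a)–(d) all fail, but Theorem 3.4 still applies.

### 4.4 Overlap cannot be omitted

Let $P_0=N(0,1)$, and use the model $N(\theta,n^{-2})$ with counting measure on $n^{-1}\mathbb Z$ as prior. Take $g=\sqrt n\,\theta$ and $\kappa=\infty$. Then A2, A3 and (b) hold with $\mathrm{Var}(T)=1$, yet $\hat\Sigma\to0$.

## 5 Discussion

Under A1–A3, consistency of the Bayesian sandwich is a property of the reported posterior mean, and does not require a regular model. The same posterior can give a consistent sandwich for one quantity and admit no locally uniform approximation for another.

The results have limits. They give no rates. Conditions A1 and A3 exclude a diverging effective number of parameters, and A2 excludes sharply identified change points. Consistency is on the scale of $g$, so for degenerate $T$ it says only that $\hat\Sigma\to0$. Theorem 3.4 concerns the median of the sampling distribution, which in non-regular problems can differ from the pseudo-true value. We do not know whether (e) and (f) imply (a) without F.

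# Supplementary Material

## A Proof of Theorems

### A.1 Proof of Proposition 3.1

The posterior risk of the first term of (2) is minimized only at $(\hat d,\hat V)$. The second term is a least squares criterion, whose unique optimal unrestricted slope is $\Psi\hat V^{-1}$. The polar decomposition $\Psi=R(\Psi^T\Psi)^{1/2}$ shows that both minima can be attained together. Every Bayes rule therefore has $R\Sigma^{1/2}=\Psi$, and so $\Sigma=\Psi^T\Psi$. ∎

### A.2 The limiting posterior

Let $\mathcal J$ be an initial segment of $\{1,2,\dots\}$, possibly empty or infinite, and let $\xi=(\xi_j)_{j\in\mathcal J}$ be independent standard normals. Coordinate indices are always restricted to $\mathcal J$. A *shift* is a vector $\eta\in\mathbb R^{\mathcal J}$ with finitely many nonzero entries.

Call $F(\xi)$ *analytic* if, for every $J$ and almost every $\xi_{>J}$, it is a real analytic function of $\xi_{\le J}$ on the whole space. Call it *affine* if $F=c+\sum_jB_j\xi_j$ almost surely, with $\sum_j|B_j|^2<\infty$.

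**Lemma A.1.** *Under A1–A3, every subsequence has a further subsequence along which the following holds. There are $\mathcal J$, an analytic $F$, and orthonormal mean-zero functions $e_{nj}\in L^2(P_0)$ with $\|e_{nj}\|_\infty=o(\sqrt n)$ for each $j$, such that $\xi_n=(\mathbb G_ne_{nj})_j$ satisfies*
$$(\xi_n,\hat d,\hat\Sigma)\Rightarrow(\xi,F(\xi),S),\qquad S=\sum_j\partial_jF\,\partial_jF^T,$$
*with $S$ almost surely finite. Under M, jointly with this:*

* *$\hat\Gamma\Rightarrow\Gamma=\sum_{j,k}|\partial_j\partial_kF|^2$;*
* *for $q=1$, $(L_n,U_n)\Rightarrow(L,U)$, the infimum and supremum of $F(\xi+\eta)$ over shifts with $|\eta|\le z$.*

*Under F, $\mathcal J$ is finite.*

The proof uses the replicate posterior as a base measure. Step 2 is in the spirit of Dovbysh and Sudakov (1982), and Step 3 is the second-moment argument of multiplicative chaos (Kahane, 1985).

*Proof.* Norms and inner products of functions are those of $L^2(P_0)$. For a mean-zero function $v$, let $\mathbf v\in\mathbb R^n$ have entries $n^{-1/2}\{v(Z_i)-\bar v\}$, where $\bar v$ is the sample mean. Bounding the variance of the sample mean of $vv'$ gives
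$$E|\langle\mathbf v,\mathbf v'\rangle-\langle v,v'\rangle|\le2n^{-1/2}\|v\|_\infty\|v'\|.\tag{S1}$$

**Step 1: a nonrandom base measure.** Put $\delta_n(\theta,\theta')=\max_i|l_i(\theta)-l_i(\theta')|$, taken as infinite if any of these log-likelihoods is $-\infty$. By A2 and Markov's inequality, $\Pi_n\{\theta':\delta_n(\vartheta,\theta')\le\kappa\}>1/2$ with probability tending to one. On that event each $l_i(\vartheta)$ is within $\kappa$ of its posterior median, so nothing is clipped at $\vartheta$. By A3, the centered vector of the $l_i(\vartheta)-l_i(\vartheta')$ then has norm $O_P(1)$.

Let $r=\pi_n/\pi_n'$ be the ratio of the two posterior densities with respect to $\pi$. By A1 and symmetry, $\log r=O_P(1)$ at a draw from either posterior. For any set $B$,
$$\Pi_n(B)\le M\,\Pi'_n(B)+\Pi_n(r>M),\tag{S2}$$
and similarly for product measures and with the roles reversed. Hence $O_P(1)$ and $o_P(1)$ statements about finitely many independent draws do not depend on which posterior supplies each draw.

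Draw $\theta_0$ and $\theta$ from $\Pi_n'$. Let $\omega$ consist of $\theta_0$ and the replicate data $Z_1',\dots,Z_n'$, so that $(\omega,\theta)$ is independent of $Z_1,\dots,Z_n$. Choose $\epsilon_n\to0$ such that, with probability tending to one, $\theta$ lies in
$$\mathcal E_n=\{\theta:\pi_n'(\theta)>0,\ \delta_n(\theta,\theta_0)\le\epsilon_n\}.$$
Let $X_\theta(z)=l(\theta,z)-l(\theta_0,z)$ when this is defined and at most $\epsilon_n$ in absolute value, and let $X_\theta(z)=0$ otherwise. Define
$$u_\theta=\sqrt n(X_\theta-E_0X_\theta),\qquad b(\theta)=nE_0X_\theta-\sum_i\{l(\theta,Z_i')-l(\theta_0,Z_i')\},$$
with $b=0$ where $\pi'_n=0$. Both depend only on $(\omega,\theta)$, and $\|u_\theta\|_\infty\le2\epsilon_n\sqrt n$. On $\mathcal E_n$,
$$r(\theta)=r(\theta_0)\exp\{b(\theta)+\mathbb G_nu_\theta\}.\tag{S3}$$

On $\mathcal E_n$, $\mathbf u_\theta$ is the centered vector of the $l_i(\theta)-l_i(\theta_0)$, so $\|\mathbf u_\theta\|=O_P(1)$. Applying (S1) given $(\omega,\theta)$ yields $\|u_\theta\|^2\le\|\mathbf u_\theta\|^2+o_P(1)\|u_\theta\|$. Thus $\|u_\theta\|=O_P(1)$. Then $\mathbb G_nu_\theta=O_P(1)$ by Chebyshev's inequality, and $b(\theta)=O_P(1)$ by (S3).

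Let
$$Y_n=|\log r(\theta_0)|+|\log r(\theta)|+\|u_\theta\|+|b(\theta)|+|g(\theta)|$$
on $\mathcal E_n$, and $Y_n=\infty$ otherwise. We have shown that $Y_n=O_P(1)$ whether $\theta\sim\Pi_n'$ or $\theta\sim\Pi_n$.

We now fix $\omega$. Choose $M_j$ and increasing $n_j$ with $P(Y_n>M_j)\le4^{-j}$ for $n\ge n_j$, under both ways of drawing $\theta$. The sum of $2^jP(Y_n>M_j\mid\omega)$ over $\{j:n_j\le n\}$ and over both ways has expectation at most 2. Select a value $\omega_n$ at which this sum is at most 2.

Given $\omega_n$, the measure $\mu_n=\Pi_n'$ and the maps $u$ and $b$ are nonrandom, and the law of the data is unchanged. Moreover $Y_n=O_P(1)$ under both $\mu_n$ and $\Pi_n$, so (S2) still transfers statements between them.

**Step 2: coordinates.** The positive operator
$$\int\frac{u_\theta\otimes u_\theta}{1+\|u_\theta\|^2}\,\mu_n(d\theta)$$
has trace at most one. Let $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$ be its eigenvalues and $e_{nj}$ its eigenfunctions. Pass to a subsequence on which $\lambda_{nj}\to\lambda_j$ for all $j$, and set $\mathcal J=\{j:\lambda_j>0\}$.

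For $j\in\mathcal J$ and large $n$, the eigenvalue equation gives $E_0e_{nj}=0$ and $\|e_{nj}\|_\infty\le\epsilon_n\sqrt n/\lambda_{nj}$. Lindeberg's theorem yields $\xi_n\Rightarrow\xi$ in the product topology.

Put $x_j=\langle u_\theta,e_{nj}\rangle$, $\rho=\|u_\theta\|^2$ and $u^\perp_\theta=u_\theta-\sum_{j\le J}x_je_{nj}$. Primes denote evaluation at $\theta'$. The integral below is the sum of squares of the omitted eigenvalues, which is at most the largest of them. Therefore
$$\limsup_n\iint\frac{\langle u_\theta^\perp,u_{\theta'}^\perp\rangle^2}{(1+\rho)(1+\rho')}\,d\mu_n\,d\mu_n\le\frac1J.\tag{S4}$$
The vector $(x,\rho,b,g)$ takes values in the Polish space $\{\sum_jx_j^2\le\rho\}$, with the product topology. Its laws under $\mu_n$ are tight, so along a further subsequence they converge to some $\mu$.

**Step 3: convergence of the posterior.** Define, almost everywhere,
$$w_\xi=\exp\Big\{b+\rho/2+\sum_j(x_j\xi_j-x_j^2/2)\Big\}.$$
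Let $\phi(x,\rho,b,g)$ be bounded and continuous, and vanish when $\rho+|b|>M$. Compare
$$I_n(\phi)=\int\phi\,e^{b+\mathbb G_nu_\theta}d\mu_n,\qquad I_n^J(\phi)=\int\phi\,e^{b+\rho/2+\sum_{j\le J}(x_j\xi_{nj}-x_j^2/2)}d\mu_n .$$

For mean-zero $v$ with $\|v\|=O(1)$ and $\|v\|_\infty=o(\sqrt n)$, Taylor expansion gives $Ee^{\mathbb G_nv}=\exp\{\|v\|^2/2+o(1)\}$, uniformly under common bounds. Apply this to the four terms of the square. For fixed $J$,
$$E\{I_n(\phi)-I_n^J(\phi)\}^2=\iint\phi\phi'\,e^{b+b'+(\rho+\rho')/2+\sum_{j\le J}x_jx_j'}\big(e^{\langle u_\theta^\perp,u_{\theta'}^\perp\rangle}-1\big)\,d\mu_n\,d\mu_n+o(1).$$
By (S4), the limit superior is at most $C_\phi J^{-1/2}$.

As a function of $\xi_{n,\le J}$, the quantity $I_n^J(\phi)$ converges locally uniformly, by weak convergence and equicontinuity. Its limit in law is $E(\int\phi\,w_\xi\,d\mu\mid\xi_{\le J})$. This tends to $\int\phi\,w_\xi\,d\mu$ as $J\to\infty$, by martingale convergence. Hence, jointly over finitely many $\phi$,
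$$(\xi_n,I_n(\phi))\Rightarrow\Big(\xi,\int\phi\,w_\xi\,d\mu\Big).$$

The contribution of $\mathcal E_n^c$ to $I_n(\phi)$ is $o_P(1)$ by the Cauchy–Schwarz inequality. So (S3) gives $E_{\Pi_n}\phi=r(\theta_0)I_n(\phi)+o_P(1)$.

Let $\nu_n$ be the posterior law of $(x,\rho,b,g)$. These random measures are tight because their means are. Any joint limit $(\xi,C,\nu)$ of $(\xi_n,r(\theta_0),\nu_n)$ satisfies $\int\phi\,d\nu=C\int\phi\,w_\xi\,d\mu$ for a countable determining family of $\phi$. Since $\nu$ is a probability measure, $\int w_\xi\,d\mu$ is finite almost surely, and
$$(\xi_n,\nu_n)\Rightarrow(\xi,\Pi_\xi),\qquad d\Pi_\xi=\frac{w_\xi\,d\mu}{\int w_\xi\,d\mu}.\tag{S5}$$

**Step 4: moments.** At points of $\mathcal E_n$ where nothing is clipped, $\mathbf u_\theta-\mathbf s(\theta)$ equals a vector $\mathbf c_n$ that does not depend on $\theta$. Evaluating at $\vartheta$ shows that $\|\mathbf c_n\|=O_P(1)$. Put $\mathbf t=\mathbf s+\mathbf c_n$ on all of $\Theta$. Then $\mathbf t(\vartheta)=\mathbf u_\vartheta$ with probability tending to one, and $\mathbf t$ obeys the same moment bounds as $\mathbf s$.

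For fixed $J$, orthonormalize the vectors $\mathbf e_{nj}$, $j\le J$, to get $\mathbf f_j$. By (S1), $\|\mathbf f_j-\mathbf e_{nj}\|=o_P(1)$. Let $y_j=\langle\mathbf t,\mathbf f_j\rangle$, and let $\perp$ denote projection off these vectors. Apply (S1) to draws from $\mu_n$ and transfer by (S2). At posterior draws,
$$y_j=x_j+o_P(1),\qquad\|\mathbf t\|^2=\rho+o_P(1),\qquad\langle\mathbf t^\perp,\mathbf t'^\perp\rangle=\langle u^\perp_\vartheta,u^\perp_{\vartheta'}\rangle+o_P(1).\tag{S6}$$
Thus the posterior law of $(y_{\le J},\|\mathbf t\|^2,g)$ converges, jointly with $\xi_n$, to the $\Pi_\xi$-law of $(x_{\le J},\rho,g)$.

Lower semicontinuity and A3 give $E_{\Pi_\xi}(\rho+|g|^2)<\infty$ almost surely. Under M, likewise $E_{\Pi_\xi}e^{c\sqrt\rho}<\infty$. If $A^2$ is UI and $E_{\Pi_n}B^2=O_P(1)$, then $|AB|$ is UI by Cauchy–Schwarz. So the posterior means of $g$, $y_j$ and $gy_j$ converge. Under M, so do those of $y_jy_k$, $gy_jy_k$, $e^{\eta\cdot y}$ and $ge^{\eta\cdot y}$. In particular,
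$$\hat d\Rightarrow F(\xi):=E_{\Pi_\xi}g.$$

For almost every $\xi_{>J}$, the integral $\int(1+|g|)w_\xi\,d\mu$ is convex in $\xi_{\le J}$ and finite almost everywhere. It is therefore finite everywhere. So $F$ is a ratio of everywhere finite Laplace transforms, and is analytic. Differentiation shows that $\partial_jF=\mathrm{Cov}_{\Pi_\xi}(g,x_j)$, and that $\partial_j\partial_kF$ is the joint cumulant of $(g,x_j,x_k)$.

It remains to discard the coordinates beyond $J$. Call a quantity *negligible* if it tends to zero in probability when $n\to\infty$ and then $J\to\infty$. A negligible variable dominated by a UI variable not depending on $J$ has a negligible posterior mean.

By (S4), (S2) and (S6), $\langle\mathbf t^\perp,\mathbf t'^\perp\rangle$ is negligible. So is its posterior mean, $\|E_{\Pi_n}\mathbf t^\perp\|^2$. Since $\mathbf s=\mathbf t-E_{\Pi_n}\mathbf t$, it follows that $\langle\mathbf s^\perp,\mathbf s'^\perp\rangle$ is negligible. With expectations over two posterior draws,
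$$\hat\Sigma=E_{\Pi_n}\{(g-\hat d)(g'-\hat d)^T\langle\mathbf s,\mathbf s'\rangle\},\qquad\hat\Gamma=E_{\Pi_n}\{(g-\hat d)^T(g'-\hat d)\langle\mathbf s,\mathbf s'\rangle^2\}.$$
Replacing $\mathbf s$ by $\mathbf s-\mathbf s^\perp$ changes each integrand by a negligible amount. The changes are dominated by
$$2|g-\hat d|\,|g'-\hat d|\,(\|\mathbf s\|\,\|\mathbf s'\|)^m,$$
with $m=1$ and $m=2$ respectively. This is UI under A3 for $m=1$, and under M for $m=2$. After the replacement, the two expressions converge to the partial sums of $S$ and $\Gamma$. The full sums are finite by the moment bounds on $\Pi_\xi$. Letting $J\to\infty$ proves both limits.

**Step 5: the interval.** Assume M and $q=1$. Jensen's inequality gives $E_{\Pi_n}e^{h^T\mathbf s}\ge1$. For $\|h\|,\|v\|\le z$, two applications of Cauchy–Schwarz give
$$|v^T\nabla\hat d(h)|\le E_{\Pi_n}\big\{|g-\hat d(h)|\,e^{z\|\mathbf s\|}|v^T\mathbf s|\big\}\le C_n\{E_{\Pi_n}(v^T\mathbf s)^2\}^{1/4},$$
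where $C_n=O_P(1)$ does not depend on $h$, $v$ or $J$.

In particular, $\hat d(h)$ has an $O_P(1)$ Lipschitz constant on the ball. With Step 4, the process $\eta\mapsto\hat d(\sum_{j\le J}\eta_j\mathbf f_j)$ converges in law to $F(\xi+\eta)$ in the uniform norm on $\{|\eta|\le z\}$. Also,
$$E_{\Pi_n}\langle h^\perp,\mathbf s\rangle^2\le z^2\{E_{\Pi_n}\langle\mathbf s^\perp,\mathbf s'^\perp\rangle^2\}^{1/2},$$
and the right side is negligible. Taking $v=h^\perp$ shows that $\sup_{\|h\|\le z}|\hat d(h)-\hat d(h-h^\perp)|$ is negligible. This proves the limit for $(L_n,U_n)$.

**Step 6: finite rank.** Under F, the Gram determinant of $k+1$ independent differences $y_{\le J}-y'_{\le J}$ is $o_P(1)$. So $k+1$ independent differences of $x_{\le J}$ are almost surely linearly dependent under $\Pi_\xi$, and hence under the equivalent measure $\mu$. Thus $x_{\le J}$ is confined to an affine subspace of dimension at most $k$. But
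$$\int \frac{x_{\le J}\,x_{\le J}^T}{1+\rho}\,d\mu=\mathrm{diag}(\lambda_j)_{j\le J}.$$
Therefore $|\mathcal J|\le k+1$. ∎

### A.3 Criteria for an affine limit

**Lemma A.2.** *Let $f$ be real-valued and analytic, with $|\nabla f|^2=\sum_j(\partial_jf)^2<\infty$ almost surely.*

*(i) For constant $c$, the function $f-c$ and each partial derivative of $f$ vanish with probability zero or one.*

*(ii) $\mathrm{Var}f\le E|\nabla f|^2$.*

*(iii) Each of the following implies that $f$ is affine:*

1. *the two sides of (ii) are finite and equal;*
2. *all second partial derivatives vanish almost surely;*
3. *for every shift $\eta$, the law of $f(\xi+\eta)$ is a translate of that of $f(\xi)$;*
4. *$\mathcal J$ is finite and $\mathrm{Var}f(\xi+\eta)$ is a finite constant in $\eta$;*
5. *$\mathcal J$ is finite and $|\nabla f|$ is almost surely constant.*

Part (ii) and its equality case are the Gaussian Poincaré inequality (Chernoff, 1981). Criterion 3 uses the characteristic-function proof of Hájek's (1970) convolution theorem. Criterion 5 is a classical fact about the eikonal equation.

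*Proof.* (i) The zero set of a real analytic function is either null or the whole space. So the conditional probability of vanishing, given $\xi_{>J}$, is zero or one. As $J\to\infty$ it converges to the unconditional probability, by reverse martingale convergence and Kolmogorov's zero–one law.

(ii) and criterion 1. We may assume $E|\nabla f|^2<\infty$. If $f\in L^2$ has orthonormal Hermite coefficients $f_\alpha$, integration by parts gives
$$E|\nabla f|^2=\sum_\alpha|\alpha|f_\alpha^2\ge\sum_{\alpha\ne0}f_\alpha^2=\mathrm{Var}f.$$
Equality holds only for affine $f$. To see that $f\in L^2$, apply the inequality to $f_M=M\tanh(f/M)$. Then use Fatou's lemma in $\mathrm{Var}f_M=\frac12E\{f_M(\xi)-f_M(\xi')\}^2$, where $\xi'$ is an independent copy.

*Criterion 2.* An analytic function whose first partial derivatives vanish is a function of $\xi_{>J}$ for every $J$, and so is constant. Apply this first to each $\partial_jf$, giving constants $B_j$, and then to $f-\sum_jB_j\xi_j$.

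*Criterion 3.* Fix $J$, and consider shifts in the first $J$ coordinates. Let $m(\eta)$ be the translation. It is continuous, because normal laws are continuous in total variation. With $\chi(t)=Ee^{itf}$,
$$E\exp\{itf+\eta\cdot\xi-\eta\cdot\eta/2\}=\chi(t)e^{itm(\eta)}.\tag{S7}$$

Choose $t\ne0$ with $\chi(t)\ne0$, and a unit vector $e$. Let $\Lambda_t(s)$ be the left side at $\eta=se$, divided by $\chi(t)$. It is entire, and $|\Lambda_t(s)|\le e^{(\mathrm{Im}\,s)^2/2}/|\chi(t)|$. It has no zeros, since $\Lambda_t\Lambda_{-t}=1$ on the real line and hence everywhere.

Hadamard's factorization theorem gives $\Lambda_t(s)=\exp(c_2s^2+c_1s)$. Unit modulus on the real line makes $c_1$ and $c_2$ imaginary. Boundedness on $\mathrm{Im}\,s=1$ then forces $c_2=0$. So $m$ is linear on each line through the origin. It is also smooth by (S7), and hence $m(\eta)=B\cdot\eta$ for some $B=(B_j)_{j\le J}$.

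Now (S7) extends to complex $\eta$, for every real $t$. Taking $\eta=i(y-tB)$ gives
$$E\exp\{it(f-B\cdot\xi)+iy\cdot\xi\}=\chi(t)e^{t^2|B|^2/2}\,e^{-|y|^2/2}.$$
Thus $f-\sum_{j\le J}B_j\xi_j$ is independent of $\xi_{\le J}$. The $B_j$ do not depend on $J$, and the bound $|\chi(t)|e^{t^2|B|^2/2}\le1$ shows that they are square summable. Letting $J\to\infty$, we find that $f-\sum_jB_j\xi_j$ is independent of $\xi$. Being a function of $\xi$, it is constant.

*Criterion 4.* Let $k=|\mathcal J|$ and let $c$ be the common variance. The functions $m(\eta)=Ef(\xi+\eta)$ and $m_2(\eta)=Ef(\xi+\eta)^2$ extend to entire functions on $\mathbb C^k$, with $m^2=m_2-c$. On $\mathbb R^k$,
$$\nabla m(x)=E[\{f(x+\xi)-m(x)\}\xi],$$
so $|\nabla m|\le\sqrt c$ there. We claim that, for some $C\ge c$ and every integer $j\ge1$,
$$|m(x+iy)|^2\le Cj^k\{|x|^2+(k+1)j\}\,e^{|y|^2/(j+1)}.\tag{S8}$$
For $j=1$ this follows from the linear growth of $m$ on $\mathbb R^k$ and the bound
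$$|m_2(x+iy)|\le e^{|y|^2/2}m_2(x)=e^{|y|^2/2}\{c+m(x)^2\}.$$

Suppose (S8) holds for $j$. Then $\tilde f(\zeta)=Em(\zeta+i\xi)$ is entire. Since
$$Ee^{|y+\xi|^2/(2j+2)}=\Big(\frac{j+1}{j}\Big)^{k/2}e^{|y|^2/(2j)},$$
it satisfies
$$|\tilde f(x+iy)|^2\le C(j+1)^k\{|x|^2+(k+1)j\}\,e^{|y|^2/j}.$$
The mean value property gives $E\tilde f(x+\xi)=Em(x+\xi+i\xi')=m(x)$. By completeness of the normal location family, $\tilde f=f$ on $\mathbb R^k$. Hence $m_2(\zeta)=E\tilde f(\zeta+\xi)^2$ for complex $\zeta$.

The bound on $\tilde f$ allows the contour in this integral to be shifted. For any $a\in\mathbb R^k$,
$$|m_2(x+iy)|\le e^{|a|^2/2}\,E\big|\tilde f\{x+\xi+i(y-a)\}\big|^2 .$$
Take $a=2y/(j+2)$, for which $|a|^2/2+|y-a|^2/j=|y|^2/(j+2)$. Using $E|x+\xi|^2=|x|^2+k$ and $|m|^2\le|m_2|+c$, we obtain (S8) for $j+1$.

Finally, put $j=1+\lfloor|y|^2\rfloor$ in (S8). This shows that $m$ has polynomial growth on $\mathbb C^k$, so it is a polynomial. Its gradient is bounded on $\mathbb R^k$, so it is affine. Then $f=\tilde f=m$.

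*Criterion 5.* The case $|\nabla f|=0$ is trivial, so rescale to $|\nabla f|=1$. Then $\nabla^2f\,\nabla f=0$, and the integral curves of $\nabla f$ are complete straight lines. With $e=\nabla f(x)$, we get $f(x+te)=f(x)+t$ for all real $t$. The Lipschitz bound gives $|f(y)-f(x)-t|\le|y-x-te|$. Letting $t\to\pm\infty$ yields $f(y)-f(x)=e\cdot(y-x)$. ∎

### A.4 Proof of Theorem 3.2

Let (L) be the statement that every $F$ arising in Lemma A.1 is affine. Each such $F(\xi)$ has the law of $T$.

*(L) implies (a), (d) and (f).* If $F=c+\sum_jB_j\xi_j$, then $S=\sum_jB_jB_j^T=\mathrm{Var}(T)$ and $\Gamma=0$. These limits do not depend on the subsequence, so they hold for the full sequence.

*(L) implies (b).* Along a subsequence from Lemma A.1,
$$\hat d-ET-\sum_{j\le J}B_j\xi_{nj}\Rightarrow\sum_{j>J}B_j\xi_j.$$
Take $\psi_n=\sum_{j\le J_n}B_je_{nj}$, with $J_n\to\infty$ slowly enough. Then
$$E(1\wedge|\hat d-ET-\mathbb G_n\psi_n|)+n^{-1/2}\|\psi_n\|_\infty+|\mathrm{Var}_0\psi_n-\mathrm{Var}\,T|\to0 .$$
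The infimum of this expression over mean-zero $\psi_n$ therefore tends to zero along a further subsequence of every subsequence. So it tends to zero along the full sequence, which gives (b).

*(b) implies (c) and (e).* Lindeberg's theorem, applied along subsequences, shows that $T\sim N(c,\Sigma)$ with $\Sigma=\lim\mathrm{Var}_0\psi_n$. The log-likelihood ratio of a local alternative is $\mathbb G_nv_n-\|v_n\|^2/2+o_P(1)$, so the alternative is contiguous. Under it, Le Cam's third lemma gives
$$\hat d-E_0(\psi_nv_n)\Rightarrow N(c,\Sigma).$$
Hence $\hat Q=N(0,\Sigma)$ and $\tilde\Sigma=\Sigma$ satisfy (c) and (e). If (a) also holds, contiguity allows $\Sigma$ to be replaced by $\hat\Sigma$.

*Each of (a), (c), (d), (e) and (f) implies (L).* Work along a subsequence from Lemma A.1, and apply Lemma A.2(iii) to each coordinate of $F$. Statement (a) gives $S=\mathrm{Var}F$, so criterion 1 applies. Statement (d) gives criterion 2, and (f) gives criterion 5.

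For a shift $\eta$, take $v_n=\sum_j\eta_je_{nj}$ for large $n$ in the subsequence, and $v_n=0$ otherwise. The log-likelihood ratio is $\eta\cdot\xi_n-|\eta|^2/2+o_P(1)$. The general form of Le Cam's third lemma gives $\hat d\Rightarrow F(\xi+\eta)$ under this alternative.

Under (c), contiguity shows that $\hat Q$ approximates the null and alternative laws of $\hat d$ simultaneously. Hence $D\{\mathcal L(F(\xi)),\mathcal L(F(\xi+\eta))\}=0$, so these laws are translates and criterion 3 applies. Under (e), contiguity forces the two probability limits of $\tilde\Sigma$ to agree, and criterion 4 applies. ∎

### A.5 Proof of Theorem 3.3

Part (i) follows from Lemma A.1, Lemma A.2(ii), criterion 1 and the equivalence of (L) with (a)–(c).

Suppose (ii) fails. Then along some subsequence there are $\delta_n\to0$ for which the displayed probability stays bounded away from zero. Pass to a further subsequence as in Lemma A.1.

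If $F$ is affine, then $D\{N(0,\hat\Sigma),\mathcal L(\hat d)\}\to0$ in probability. If it is not, criterion 2 and Lemma A.2(i) show that some second partial derivative is almost surely nonzero. Then $\Gamma>0$ almost surely, and $P(\hat\Gamma\le\delta_n)\to0$. Both cases give a contradiction. ∎

### A.6 Proof of Theorem 3.4

It suffices to work along a subsequence from Lemma A.1 on which $\mathrm{med}_n$ converges, say to $m$. Then $m$ is a median of $F(\xi)$. Since $F$ is nondegenerate, Lemma A.2(i) shows that its law has no atoms. So $A=\{F<m\}$ has probability $1/2$.

The Gaussian isoperimetric inequality (Borell, 1975) states that a Borel set of standard normal measure $p$, in any finite dimension, has a $z$-neighborhood of measure at least $\Phi\{\Phi^{-1}(p)+z\}$. If $\xi_{\le J}$ is within $z$ of a point in the section of $A$ at $\xi_{>J}$, then $L<m$. Therefore
$$P(L<m)\ge E\,\Phi\big[\Phi^{-1}\{P(A\mid\xi_{>J})\}+z\big].$$
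As $J\to\infty$, $P(A\mid\xi_{>J})\to1/2$ almost surely. Hence $P(L<m)\ge1-\alpha/2$, and likewise $P(U>m)\ge1-\alpha/2$. The portmanteau theorem for the open set $\{L<m<U\}$ gives the coverage bound.

Under (a)–(c), $F$ is affine. Its extreme values over the ball are then $F\mp zS^{1/2}$, and the joint convergence in Lemma A.1 gives the last claim. ∎

## B Regularity Conditions for Theorems 3.2–3.4

Fix $P_0$, the model and a proper prior. Let $\theta^*$ be any minimal Kullback–Leibler point. Put $f_\theta=l(\theta,\cdot)-l(\theta^*,\cdot)$ and $K(\theta)=-E_0f_\theta$, assumed finite.

**Proposition B.1.** *Suppose that, for a constant $C$ and all $n$ and $t>0$:*

1. *$|f_\theta|\le B\,K(\theta)^{1/2}$ for all $\theta$, where $E_0B^2<\infty$;*
2. *$E\sup_{K(\theta)\le t}|\mathbb G_nf_\theta|\le Ct^{1/2}$;*
3. *$\pi(K\le2t)\le C\pi(K\le t)$.*

*Then $E_{\Pi_n}e^{nK/4}=O_P(1)$. Conditions A1–A3 and M hold for every $\kappa$ and every $g$ bounded by a fixed polynomial in $nK$.*

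*Proof.* Let $R_n=\sup_\theta\{\sqrt n|\mathbb G_nf_\theta|-nK(\theta)/2\}$. Split $\Theta$ into $\{nK\le M\}$ and the shells $\{2^{j-1}M<nK\le2^jM\}$. Condition 2 and Markov's inequality give
$$P(R_n>M)\le4C\sum_{j\ge0}(2^jM)^{-1/2}.$$
So $R_n=O_P(1)$, and
$$-\tfrac32nK(\theta)-R_n\le\sum_if_\theta(Z_i)\le-\tfrac12nK(\theta)+R_n .$$

Put $p_n=\pi(nK\le1)$. Condition 3 gives $p_n>0$ and $\pi(nK\le2^j)\le C^jp_n$. Hence $\int e^{-nK/4}d\pi=O(p_n)$. The normalizing constant $\int\exp\{\sum_if_\theta(Z_i)\}d\pi$ is therefore $p_ne^{O_P(1)}$. It follows that $E_{\Pi_n}e^{nK/4}=O_P(1)$ and, uniformly in $\theta$,
$$|\log\{p_n\pi_n(\theta)\}|\le\tfrac32nK(\theta)+O_P(1).$$
The same bound holds for $\pi_n'$, which proves A1.

Condition 1 and $\max_iB(Z_i)=o_P(\sqrt n)$ give A2. Clipping and centering over $i$ are contractions, so condition 1 also gives
$$\|\mathbf s(\theta)\|\le E_{\Pi_n}\|\mathbf s(\theta)-\mathbf s(\vartheta)\|\le O_P(1)\{1+\sqrt{nK(\theta)}\}.$$
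Together with the exponential moment bound, this proves A3 and M. ∎

## C Proof of Results in Section 4

### C.1 Results in Section 4.1

Lemma 2.1 and Theorem 2.1 of Kleijn and van der Vaart (2012) give the following. Under conditions 1–3, if $g(\vartheta)=O_P(1)$, then the posterior of $g$ is within $o_P(1)$ in total variation of $N(H^{-1}\mathbb G_n\dot l,H^{-1})$. Condition 4 supplies this tightness. It also yields $\hat d=H^{-1}\mathbb G_n\dot l+o_P(1)$, which is (b).

The normal approximations to $\Pi_n$ and $\Pi_n'$ have a log density ratio that is $O_P(1)$ under either one. Each posterior density, divided by its approximation, tends to one in probability under that approximation, and hence under both. This gives A1.

Let $B$ be the Lipschitz constant on a neighborhood $N_0$ of $\theta^*$. Condition A2 follows from $\max_iB(Z_i)=o_P(\sqrt n)$. For A3,
$$E_{\Pi_n}\|\mathbf s\|^2\le\tfrac12\sum_iB(Z_i)^2\,E_{\Pi_n}|\vartheta-\vartheta'|^2+4\kappa^2n\,\Pi_n(N_0^c)=O_P(1),$$
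by Chebyshev's inequality. The last term is absent when the Lipschitz bound is global. Theorem 3.2 now proves the corollary.

In the example, $\dot l=Z+\mathrm{sign}(Z)$, so $\mathrm{Var}_0(\dot l)=2H$. The log posterior is $n$-strongly concave, with slope $O_P(\sqrt n)$ at zero. This gives condition 4. The centered log-likelihood differences are bounded by $(|Z_i-\bar Z|+2)|\theta-\theta'|$, so A3 also holds for $\kappa=\infty$. In (1), $I_n=1$ almost everywhere, $\hat V\to1/H$, and
$$E_{\Pi_n}\Big\{n^{-1}\sum_i(|Z_i-\vartheta|+1)^2\Big\}\to2H.$$
So (1) tends to 2. ∎

### C.2 Results in Section 4.2

On the compact parameter set, $K(\beta)\asymp|\beta-\beta^*|^2$, and $f_\beta$ is Lipschitz with a square-integrable constant. Also $\pi(K\le t)\asymp\min(1,t^{p/2})$. These facts give conditions 1 and 3 of Proposition B.1. Condition 2 is the bracketing maximal inequality for Lipschitz classes (van der Vaart and Wellner, 1996, Section 2.14). Taylor expansion gives F with $k=p$.

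Let $\zeta_n=\mathbb G_n\dot l$ and
$$\Lambda(\zeta)=\int_{\mathcal C}e^{t^T\zeta-t^THt/2}dt.$$
The local quadratic expansion of the log-likelihood and the tail bound in Proposition B.1 give $\hat d=F_0(\zeta_n)+o_P(1)$, where $F_0=a^T\nabla\log\Lambda$.

If $F_0$ is affine, then (b) holds. Conversely, (b) makes $F_0(\zeta)$ jointly normal with the nondegenerate normal limit $\zeta$ of $\zeta_n$. It then equals its conditional mean given $\zeta$, which is affine.

Now $F_0(\zeta)=c+v^T\zeta$ is equivalent to
$$\Lambda(\zeta+sa)=\Lambda(\zeta)\exp(sc+sv^T\zeta+s^2v^Ta/2)\quad\text{for all }s,\zeta.$$
By uniqueness of Laplace transforms, this implies that, for almost every $t$,
$$e^{sa^Tt-t^THt/2}1_{\mathcal C}(t)\propto e^{-(t-sv)^TH(t-sv)/2}1_{\mathcal C}(t-sv).$$
Hence $\mathcal C+sv=\mathcal C$ for all $s$, and $a=Hv$. Conversely, these two properties give the identity for $\Lambda$, with $c=0$, by a change of variables. This proves (4). ∎

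### C.3 Results in Section 4.3

With $\Delta=(\beta-\beta^*)A+\gamma1\{X>\tau\}$, we have $f_\theta=\varepsilon\Delta-\Delta^2/2$ and
$$2K=(\beta-\beta^*)^2+\gamma^2(1-\tau).$$
Conditions 1 and 3 of Proposition B.1 follow directly. Up to a constant, $f_\theta$ is a linear combination of $\varepsilon A$, $\varepsilon1\{X>\tau\}$, $A1\{X>\tau\}$ and $1\{X>\tau\}$, with coefficients $O(K^{1/2})$. These are VC classes with square-integrable envelopes, so their empirical processes have bounded expected suprema (van der Vaart and Wellner, 1996, Theorem 2.14.1). This gives condition 2.

Put $t_1=\sqrt n(\beta-\beta^*)$, $t_2=\sqrt n\,\gamma$ and $W_n(\tau)=\mathbb G_n(\varepsilon1\{X>\tau\})$. Uniformly in $\tau$ and bounded $(t_1,t_2)$,
$$\sum_if_\theta(Z_i)=t_1\mathbb G_n(A\varepsilon)-t_1^2/2+t_2W_n(\tau)-t_2^2(1-\tau)/2+o_P(1).$$
With the tail bound of Proposition B.1, the posterior mean of $t_1$ is $\mathbb G_n(A\varepsilon)+o_P(1)$. So (b) holds for $g=t_1$.

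The posterior mean of $\tau$ converges in law to
$$\frac{\int_0^{1/2}\tau\,w(\tau)\,d\tau}{\int_0^{1/2}w(\tau)\,d\tau},\qquad w(\tau)=(1-\tau)^{-1/2}\exp\Big\{\frac{W(\tau)^2}{2(1-\tau)}\Big\}.$$
Here $W$ is Brownian motion evaluated at the positive, strictly decreasing times $E_0(\varepsilon^21\{X>\tau\})$. It has full support in $C[0,1/2]$. The displayed functional is continuous and nonconstant, so the limit is bounded and nondegenerate. It is therefore not normal, and (b) fails. ∎

### C.4 Results in Section 4.4

Write $\theta=j/n$, and let $j_0$ be the integer nearest to $n\bar Z$. The posterior is proportional to $\exp\{-n(j-n\bar Z)^2/2\}$. With probability tending to one, $n\bar Z$ is at least $n^{-1/4}$ from every half-integer. On that event,
$$\Pi_n(j)\le\exp\{-n^{3/4}(j-j_0)^2\}.$$
Since $\|\mathbf s(j/n)-\mathbf s(j_0/n)\|=O_P(n^{3/2})|j-j_0|$, both $E_{\Pi_n}\|\mathbf s\|^2$ and $\hat V$ tend to zero. Two posterior draws coincide with probability tending to one. Hence A2 and A3 hold and $\hat\Sigma\to0$, while $\hat d=\sqrt n\,\bar Z+o_P(1)$. ∎
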